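\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\vc}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\MDL}{\textnormal{MDL}}
\newcommand{\Lh}{\hat{\mathcal{L}}}
\DeclareMathOperator{\gen}{gen}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\kl}{kl}

\title{Optimal Generalization Guarantees for Representation Learning\\ via Minimum Description Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large the generalization error of an encoder-decoder classifier can be, given the Minimum Description Length (MDL) of its training and test representations under a symmetric prior. For $n$ samples and $C$ classes, Sefidgaran, Zaidi and Krasnowski bounded twice the Jensen-Shannon divergence between the training and test errors by $(\MDL+\log n)/n$ plus a residual, which can be of order $\sqrt{C/n}$. Under the same assumptions, we bound the same quantity by $(\MDL+2C+2)/n_C$, where $n_C=n-\frac C4\log_2(1+n/C)$, with no residual. For every $2\le C\le n$ and every value of the MDL, this is optimal up to a constant factor in the term $2C+2$. A companion tail bound holds for all data-dependent symmetric priors at once. We then find the \emph{exact} trade-off between the expected empirical risk, the expected population risk and the MDL, for every sample size and every label distribution, and we compute its second-order expansion.
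\end{abstract}

\section{Introduction}

A learning algorithm is useful only if its performance on the training data carries over to fresh data. Many guarantees of this kind measure the complexity of the learned model, for instance by the information it holds about the sample \citep{xu,steinke}. Others measure the complexity of its predictions or losses \citep{blum,hellstrom,dong}.

In \emph{representation learning}, the model consists of an encoder followed by a decoder, and one wants a guarantee that involves the encoder alone. The information bottleneck \citep{tishby,alemi} suggests using the mutual information between the input and the representation. \citet{szk23} used instead the \emph{minimum description length} $\MDL(\vc Q)$ of the training and test representations under a symmetric prior $\vc Q$, and obtained a bound of order $\sqrt{(\MDL(\vc Q)+C)/n}$. The main theorem of \citet{szk25} has the faster leading term $\MDL(\vc Q)/n$. The framework has since been extended, at the square-root rate, to vector-quantized autoencoders \citep{futami} and to multiview learning and regression \citep{multi}. To our knowledge, \citet[Theorem~1]{szk25} remains the best fast-rate result for this setup.

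That theorem contains a residual caused by the mismatch between the label frequencies of the training and test sets. Because of it, the theorem cannot rule out a gap of order $\sqrt{C/n}$, even if the MDL and the training error are both zero. In this paper we remove the residual, and then identify the best bound that the MDL can give.

\textbf{Contributions:}
\begin{itemize}[leftmargin=1.2em,topsep=0pt]
\item We prove an in-expectation bound with the same left-hand side and the same priors as \citet[Theorem~1]{szk25}, but without the residual or the additive $\log n$ (Theorem~\ref{th:exp}). In the realizable case it gives the rate $(\MDL(\vc Q)+C)/n$ for all $n$ and $C$. We also prove a tail bound that is uniform over models and priors (Theorem~\ref{th:tail}).
\item We prove a matching lower bound at every value of the MDL (Theorem~\ref{th:lower}).
\item For every $n$ and every label distribution, we give an exact formula for the smallest MDL that is compatible with given expected empirical and population risks (Theorem~\ref{th:exact}). We expand it up to an error of $o(1)$ nats (Theorem~\ref{th:second}).
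\end{itemize}

The Jensen-Shannon comparison of two risks is not new. It appears in transductive PAC-Bayes theory \citep{begin}, in the bounds of \citet{szk23} for predicted labels, and in the supersample bounds of \citet{dong}. The complexity terms in those results involve the whole predictor, as does the prequential code length of \citet{yang}. Here the decoder is unrestricted, and representations may be exchanged only within a class. The difficulty is to find the true cost of this weaker symmetry.

\textbf{Notations.} Logarithms are natural unless a base is shown. We write $[n]=\{1,\dots,n\}$ and $\bar x=1-x$. Relative entropy is $D_{KL}$, Shannon entropy is $H$, and their binary versions are $\kl(x\|y)$ and $h_b(x)$. We use the convention $0\cdot\infty=0$.

\section{Problem setup}

The setup is that of \citet{szk25}.

\textbf{Data.} A sample $Z=(X,Y)\sim\mu$ has a label $Y\in[C]$, where $C\ge2$. The label distribution is $\mu_Y=(\mu_1,\dots,\mu_C)$. The training set $S$ and the test set $S'$ are independent with law $\mu^{\otimes n}$. Their features and labels are $(\vc X,\vc Y)$ and $(\vc X',\vc Y')$. Class $c$ occurs $A_c$ times in $S$ and $B_c$ times in $S'$, and $N_c=A_c+B_c$. The empirical label distributions are $\hat p_{\vc Y}$ and $\hat p_{\vc Y'}$.

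\textbf{Encoder-decoder model.} A possibly randomized algorithm maps $S$ to $W=(W_e,W_d)$. The encoder draws a representation $U\sim P_{U|X,W_e}$, and the decoder draws a prediction $\hat Y\sim P_{\hat Y|U,W_d}$. Both act independently on each of the $2n$ samples. We write $\vc P=P_{\vc U,\vc U'|\vc X,\vc X',W_e}$ for the resulting product law of the representations.

\textbf{Risks.} The loss $\ell(z,w)$ is the probability that $\hat Y\ne y$. The empirical risk $\Lh(s,w)$ is its average over $s$, the population risk $\mathcal L(w)$ is its mean under $\mu$, and $\gen(s,w)=\mathcal L(w)-\Lh(s,w)$. The realized fractions of errors on $S$ and $S'$ are $\Lh(\vc Y,\hat{\vc Y})$ and $\Lh(\vc Y',\hat{\vc Y}')$. We set
\[
r=\E[\Lh(S,W)],\qquad \rho=\E[\mathcal L(W)].
\]

\begin{definition}[Symmetric prior; \citealp{szk23,szk25}]
A conditional law $\vc Q$ of $(\vc U,\vc U')$ given $(S,S',W_e)$ is symmetric if it is unchanged when the $2n$ representations are permuted among positions that carry the same label. Its description length is $\MDL(\vc Q)=\E[D_{KL}(\vc P\|\vc Q)]$.
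\end{definition}

\section{Generalization bounds for representation learning algorithms}

\subsection{In-expectation bound}

Twice the Jensen-Shannon divergence between two Bernoulli laws is
\[
h_D(x,y)=2h_b\Big(\frac{x+y}2\Big)-h_b(x)-h_b(y)\in[0,2\log2].
\]
This function is symmetric and jointly convex. We also define the effective sample size
\[
n_C=n-\frac C4\log_2\Big(1+\frac nC\Big).
\]
We always have $0.63\,n\le n_C\le n$, and $n_C/n\to1$ as $n/C\to\infty$.

\begin{theorem}\label{th:exp}
For every $n\ge1$, every data distribution, every learning algorithm and every symmetric prior $\vc Q$,
\begin{equation}\label{eq:main}
\E\Big[h_D\big(\Lh(\vc Y',\hat{\vc Y}'),\Lh(\vc Y,\hat{\vc Y})\big)\Big]\le\frac{\MDL(\vc Q)+2C+2}{n_C}.
\end{equation}
Moreover, $h_D(\rho,r)\le\varepsilon\coloneqq(\MDL(\vc Q)+2C)/n_C$. Consequently,
\begin{equation}\label{eq:gap}
\E[\gen(S,W)]\le\min\big\{\sqrt\varepsilon,\ 2\sqrt{r\varepsilon}+2\varepsilon\big\},
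\end{equation}
and $\E[\gen(S,W)]\le\varepsilon/\log2$ in the realizable case $r=0$.
\end{theorem}

The proof is in Appendix~\ref{pr:exp}. Like \citet{szk23,szk25}, we change measure from $\vc P$ to $\vc Q$ and reshuffle within classes. The difference lies in the test function. We use the log-score of the best rule for guessing, from an error indicator, whether a sample belongs to $S$ or to $S'$. This is the discriminator form of the Jensen-Shannon divergence \citep{gan}. Its moment generating function under reshuffling factorizes over the classes, and each factor is exactly a ratio of two point probabilities of Bernoulli sums. The label mismatch then enters through a relative entropy of order $C/n$ rather than through a total variation distance.

We now compare Theorem~\ref{th:exp} with earlier results. Let $\eta=\|\hat p_{\vc Y}-\hat p_{\vc Y'}\|_1$. For $n\ge10$, \citet[Theorem~1]{szk25} bound the left-hand side of \eqref{eq:main} by\footnote{That paper defines $h_b$ in bits. We read its bound with entropies and divergences in a common unit. With $h_D$ in bits and the MDL in nats, it would fail for the memorizing algorithm of Appendix~\ref{pr:lower}. Our proofs do not use that bound.}
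\begin{equation}\label{eq:old}
\frac{\MDL(\vc Q)+\log n}{n}+\E\Big[h_C\big(\Lh(\vc Y,\hat{\vc Y}),\Lh(\vc Y',\hat{\vc Y}');\eta/2\big)\Big].
\end{equation}
Here $h_C$ is symmetric in its first two arguments and, for $x\le y$,
\[
h_C(x,y;\eta/2)=\max_{0\le t\le\min(\eta,\,y-x)/2}\big\{h_b(x+t)+h_b(y-t)-h_b(x)-h_b(y)\big\}.
\]
\begin{itemize}[leftmargin=1.8em]
\item[i.] The maximand is concave in $t$, vanishes at $0$, and equals $h_D(x,y)\ge(y-x)^2$ at $t=(y-x)/2$. Hence $h_C\ge\min\{h_D(x,y),\eta|y-x|\}$. So \eqref{eq:old} places no restriction on gaps below $\eta$, and at a fixed gap its residual is at least of order $\eta$. For balanced classes, $\E[\eta]\sim2\sqrt{(C-1)/(\pi n)}$ as $n\to\infty$. In contrast, \eqref{eq:main} shows that the left-hand side exceeds $\MDL(\vc Q)/n$ by at most $\big(2C+2+\frac C2\log(1+n/C)\big)/n$.
\item[ii.] For the dimensions of CIFAR100 ($n=50000$, $C=100$), we have $\E[\eta]\approx0.05$, while the MDL-free part of our realizable bound is $0.0058$. For CIFAR10, the two numbers are $0.015$ and $0.00058$.
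\item[iii.] The bound of \citet[Theorem~4]{szk23}, in the form quoted by \citet{szk25}, is $\sqrt{(2\MDL(\vc Q)+C+2)/n}$. For $n\gg C$, \eqref{eq:gap} halves the coefficient of the MDL, and it has a better order when $r$ is small. The older bound can be smaller by a constant factor when $\MDL(\vc Q)$ is below about $C$ and $r$ is not small. Theorem~\ref{th:exact} below is optimal in that range as well.
\end{itemize}

\subsection{Tail bound}

\begin{theorem}\label{th:tail}
Let $\delta\in(0,1)$. With probability at least $1-\delta$ over $(S,S')$, simultaneously for all models $w$ and all symmetric priors $\vc Q$,
\[
h_D\big(\Lh(S',w),\Lh(S,w)\big)\le\frac{D_{KL}(\vc P\|\vc Q)+4C+2\sqrt{C\log(1/\delta)}+\log(1/\delta)}{n_C}.
\]
\end{theorem}

The proof is in Appendix~\ref{pr:tail}. The theorem removes the residual from \citet[Theorem~2]{szk25}. Its exceptional event depends only on the labels. It therefore covers the priors $\prod_iQ_{Y_i}(U_i)Q_{Y'_i}(U'_i)$ of that paper however the Gaussian mixtures $Q_c$ are fitted to the data, without the differential privacy penalty of its Proposition~1.

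\subsection{Lossy generalization bounds}

The lossy extension of \citet[Section~3.3]{szk25} carries over. Suppose that a quantized model $\hat W=(\hat W_e,W_d)$ satisfies $\E[\gen(S,W)-\gen(S,\hat W)]\le\epsilon_0$. Applying Theorem~\ref{th:exp} to $\hat W$ shows that \eqref{eq:gap} holds with an additional term $\epsilon_0$, where $r$ and $\MDL(\vc Q)$ are now those of $\hat W$.

\section{The optimal trade-off between risks and description length}

In this section all $\mu_c$ are positive. We first reduce every algorithm to a simple family, and then optimize over that family.

\subsection{Two-level algorithms}

Given $(S,W)$, let $p_c$ be the average loss on the training samples of class $c$, or zero if there are none. Let $q_c$ be the population risk conditioned on $Y=c$. Then
\begin{equation}\label{eq:levels}
nr=\sum_c\E[A_cp_c],\qquad \rho=\sum_c\mu_c\E[q_c],
\end{equation}
and $B_c\sim\Bin(n,\mu_c)$ is independent of $(A_c,p_c,q_c)$.

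Any rule that chooses the levels $(p_c,q_c)_{c\in[C]}$ from $\vc Y$ and an independent random seed can be realized as follows. Let $X=(Y,\xi)$, with $\xi$ independent of $Y$ and uniform on $[0,1]$. The encoder stores $S$ and the levels. On input $(c,\xi)$, it outputs the wrong label $c+1$ (modulo $C$) with probability $p_c$ if this input occurs in $S$, and with probability $q_c$ if it does not. Otherwise it outputs $c$. The decoder returns its input. We call this a \emph{two-level algorithm}.

For integers $a,b\ge0$, let $K$ be the sum of independent $\Bin(a,p)$ and $\Bin(b,q)$ variables, and define
\[
\Phi_{a,b}(p,q)=H(K)+\E\log\binom{a+b}{K}-a\,h_b(p)-b\,h_b(q).
\]

\begin{proposition}\label{prop:red}
For every algorithm and every symmetric prior,
\[
\MDL(\vc Q)\ge\sum_c\E\big[\Phi_{A_c,B_c}(p_c,q_c)\big].
\]
Equality holds for a two-level algorithm when $\vc Q$ is the average of $\vc P$ over all label-preserving permutations.
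\end{proposition}

The proof is in Appendix~\ref{pr:red}. Its main step shows that spreading the training loss evenly within a class never increases the description length.

\subsection{Tightness of the in-expectation bound}

\begin{theorem}\label{th:lower}
Let $2\le C\le n$ and $M\ge0$. There are a data distribution with uniform labels, an algorithm, and a symmetric prior with $\MDL(\vc Q)\le M$, such that
\[
\E\Big[h_D\big(\Lh(\vc Y',\hat{\vc Y}'),\Lh(\vc Y,\hat{\vc Y})\big)\Big]\ge\min\Big\{2\log2,\ \frac{M+C/22}{n_C}\Big\}.
\]
\end{theorem}

This is proved in Appendix~\ref{pr:lower}. Together with Theorem~\ref{th:exp}, it shows that the worst case at budget $M$ is $\min\{2\log2,(M+\Theta(C))/n_C\}$, with absolute constants. In particular, $n_C$ cannot be replaced by $n$ in \eqref{eq:main}. The correction is forced by a deterministic encoder, much as point masses determine the sharp constants in the entropy inequalities for permutations of \citet{bristiel}.

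\subsection{Exact characterization}

Fix $\mu_Y$. Let $M_n^\star(r,\rho)$ be the infimum of $\MDL(\vc Q)$ over all data distributions with label distribution $\mu_Y$, all algorithms with expected risks $(r,\rho)$, and all symmetric priors. Every valid bound that relates $r$, $\rho$ and $\MDL(\vc Q)$ through $n$ and $\mu_Y$ alone is a lower estimate of this function. Let $\beta_c$ be the probability mass function of $\Bin(n,\mu_c)$, and set
\[
\Psi_c(\lambda,\lambda')=\sum_{a=0}^n\beta_c(a)\max_{p,q\in[0,1]}\Big\{\lambda ap+\lambda'n\mu_cq-\sum_{b=0}^n\beta_c(b)\,\Phi_{a,b}(p,q)\Big\}.
\]

\begin{theorem}\label{th:exact}
For every $n\ge1$, every $\mu_Y$ and all $r,\rho\in[0,1]$,
\begin{equation}\label{eq:exact}
M_n^\star(r,\rho)=\sup_{\lambda,\lambda'\in\mathbb R}\Big\{n\lambda r+n\lambda'\rho-\sum_{c\in[C]}\Psi_c(\lambda,\lambda')\Big\}.
\end{equation}
The infimum that defines $M_n^\star$ is attained by a two-level algorithm.
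\end{theorem}

The optimization over all encoders, decoders and priors thus reduces to finite sums and maximizations in two variables. For large $n$, the answer has a closed form. Define
\[
\theta(x,y)=\frac{(x-y)^2}{(x+y)(2-x-y)}.
\]

\begin{theorem}\label{th:second}
Fix $\mu_Y$ and $0\le r<\rho<1$, and let $\theta=\theta(r,\rho)$. As $n\to\infty$,
\[
M_n^\star(r,\rho)=n\,h_D(\rho,r)-\frac{(C-1)(1+\theta)}4-\frac C2\Big(\log\frac1{1-\theta}-\theta\Big)+o(1).
\]
\end{theorem}

The proofs are in Appendices~\ref{pr:exact} and~\ref{pr:second}. At fixed risks, \eqref{eq:old} allows the MDL to fall short of $nh_D$ by an amount of order $\sqrt n$. Theorem~\ref{th:second} shows that the true shortfall converges to a constant, and that this constant does not depend on the class probabilities.

\newpage
\begin{center}{\Large\textbf{Appendices}}\end{center}
\appendix

Appendix~\ref{sec:future} lists questions that remain open. Appendix~\ref{sec:proofs} contains all proofs, with two technical lemmas proved at the end.

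\section{Future directions}\label{sec:future}
\begin{enumerate}[leftmargin=*]
\item We have not determined the best universal coefficient of $C$ in \eqref{eq:main}.
\item Our extremal encoders store the training set. Restricted families, such as smooth Gaussian encoders, may obey stronger bounds.
\item It would be useful to have an analogue of Theorem~\ref{th:exact} for the regression setting of \citet{multi}.
\end{enumerate}

\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}\label{pr:prelim}

For $|z|\le1$, we have the standard estimates \citep{topsoe}
\begin{equation}\label{eq:ent}
(1-z^2)\log2\le h_b\Big(\frac{1+z}2\Big)\le\min\Big\{\log2-\frac{z^2}2,\ \sqrt{1-z^2}\,\log2\Big\}.
\end{equation}
For integers $a,b\ge1$ and $N=a+b$, we have \citep[Lemma~17.5.1]{cover}
\begin{equation}\label{eq:binom}
\binom Nb\ge\frac{e^{Nh_b(b/N)}}{\sqrt{8ab/N}}.
\end{equation}
For $a,b\ge0$, define the label mismatch
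\[
G(a,b)=a\log\frac{2a}{N}+b\log\frac{2b}{N}=N\big(\log2-h_b(b/N)\big),\qquad G(0,0)=0.
\]

Fix distinct $x,y\in[0,1]$. Let $T$ be a fair bit. Let $L$ be Bernoulli with parameter $x$ if $T=0$ and with parameter $y$ if $T=1$. For $l\in\{0,1\}$, let $g_l=\Prob(T=1\mid L=l)$, so that $g_1=y/(x+y)$ and $g_0=\bar y/(\bar x+\bar y)$. Set
\[
z_l=2g_l-1,\qquad \phi_0(l)=\log(2\bar g_l),\qquad \phi_1(l)=\log(2g_l),\qquad \omega=\frac{h_D(x,y)}{2\log2}.
\]
With $\theta=\theta(x,y)$, direct computation gives $-z_0z_1=\E[z_L^2]=\theta$. Since $h_D(x,y)=2I(T;L)$,
\begin{equation}\label{eq:score}
h_D(x,y)=2\log2-2\E[h_b(g_L)]=x\phi_0(1)+\bar x\phi_0(0)+y\phi_1(1)+\bar y\phi_1(0).
\end{equation}
Combining this with \eqref{eq:ent} and Jensen's inequality yields
\begin{equation}\label{eq:theta}
h_D(x,y)\ge\theta\ge(x-y)^2,\qquad 1-\omega\le\sqrt{1-\theta}.
\end{equation}

Finally, let $\hat x$ be an average of $N$ independent Bernoulli variables, with $\E[\hat x]=x$. Its variance is at most $x\bar x/N$, and $\kl(u\|x)\le(u-x)^2/(x\bar x)$. Hence
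\begin{equation}\label{eq:bias}
h_b(x)-\E[h_b(\hat x)]=\E[\kl(\hat x\|x)]\le1/N.
\end{equation}
This also holds trivially for $x\in\{0,1\}$.

\subsection{Proof of Theorem~\ref{th:exp}}\label{pr:exp}

The following estimate for a single class is proved in Appendix~\ref{pr:mgf}.

\begin{lemma}\label{lem:mgf}
Let $a,b\ge0$ and $N=a+b$, and let $(L_1,\dots,L_N)$ be a uniformly random rearrangement of a fixed binary vector. With the notation of Appendix~\ref{pr:prelim},
\[
\log\E\exp\Big(\sum_{i\le a}\phi_0(L_i)+\sum_{i>a}\phi_1(L_i)\Big)\le G(a,b)+\frac\omega2\log\Big(1+\frac N2\Big)+1.3.
\]
\end{lemma}

\textbf{A deterministic inequality.} We claim that for all $s,s',w$ and every symmetric $\vc Q$,
\begin{equation}\label{eq:det}
n_C\,h_D\big(\Lh(s',w),\Lh(s,w)\big)\le D_{KL}(\vc P\|\vc Q)+\sum_cG(A_c,B_c)+1.3\,C.
\end{equation}
Put $x=\Lh(s,w)$ and $y=\Lh(s',w)$. We may assume $x\ne y$. Let $L_1,\dots,L_{2n}$ be the error indicators, with the training samples first. Let $\tilde P$ and $\tilde Q$ be their laws when the representations are drawn from $\vc P$ and from $\vc Q$, respectively. By data processing, $D_{KL}(\tilde P\|\tilde Q)\le D_{KL}(\vc P\|\vc Q)$.

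The channel from a representation to its error indicator depends only on $w_d$ and on the label. Therefore $\tilde Q$ is invariant under label-preserving permutations. It follows that under $\tilde Q$, given the number of errors in each class, the class blocks are independent and uniformly arranged.

Let $F=\sum_{i\le n}\phi_0(L_i)+\sum_{i>n}\phi_1(L_i)$. By \eqref{eq:score}, $\E_{\tilde P}[F]=nh_D(x,y)$. A score equals $-\infty$ only if its weight in \eqref{eq:score} is zero, so $F$ is finite $\tilde P$-almost surely. We apply the Donsker-Varadhan inequality $\E_{\tilde P}[F]\le D_{KL}(\tilde P\|\tilde Q)+\log\E_{\tilde Q}[e^F]$, condition on the error counts, and use Lemma~\ref{lem:mgf} in each class. This gives
\[
nh_D(x,y)\le D_{KL}(\vc P\|\vc Q)+\sum_cG(A_c,B_c)+\frac\omega2\sum_c\log\Big(1+\frac{N_c}2\Big)+1.3\,C.
\]
Since $\sum_cN_c=2n$, concavity bounds the third term by $\frac{\omega C}2\log(1+n/C)=(n-n_C)h_D(x,y)$. This proves \eqref{eq:det}.

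\textbf{Averaging.} By \eqref{eq:ent}, $G(a,b)\le(\log2)(a-b)^2/(a+b)$. Given $N_c\ge1$, the count $A_c$ is hypergeometric, and
\[
\E[(A_c-B_c)^2\mid N_c]=N_c\,\frac{2n-N_c}{2n-1}\le N_c.
\]
Thus $\E[G(A_c,B_c)]\le\log2$. As $1.3+\log2<2$, taking expectations in \eqref{eq:det} gives
\begin{equation}\label{eq:avg}
\E\big[h_D\big(\Lh(S',W),\Lh(S,W)\big)\big]\le\varepsilon.
\end{equation}

Given $(S,S',W)$, the realized error fractions $\hat x,\hat y$ are averages of $n$ independent Bernoulli variables, with means $x,y$. Concavity gives $\E[h_b(\frac{\hat x+\hat y}2)]\le h_b(\frac{x+y}2)$. With \eqref{eq:bias}, the conditional mean of $h_D(\hat x,\hat y)$ is therefore at most $h_D(x,y)+2/n$. Now \eqref{eq:main} follows from \eqref{eq:avg} and $n_C\le n$.

Convexity of $h_D$ and \eqref{eq:avg} give $h_D(\rho,r)\le\varepsilon$. By \eqref{eq:theta}, $(\rho-r)^2\le\varepsilon\min\{1,2(\rho+r)\}$, and solving for $\rho-r$ gives \eqref{eq:gap}. If $r=0<\rho$, take $(x,y)=(0,\rho)$ in \eqref{eq:score}. Then $g_1=1$, so $h_D(\rho,0)\ge2\Prob(L=1)\log2=\rho\log2$. \qed

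\subsection{Proof of Theorem~\ref{th:tail}}\label{pr:tail}

The sum $\sum_cG(A_c,B_c)$ equals $nD_{KL}(\hat p_{\vc Y}\|\nu)+nD_{KL}(\hat p_{\vc Y'}\|\nu)$ at $\nu=(\hat p_{\vc Y}+\hat p_{\vc Y'})/2$, which is the minimizing choice of $\nu$. It is therefore at most
\[
\Gamma\coloneqq nD_{KL}(\hat p_{\vc Y}\|\mu_Y)+nD_{KL}(\hat p_{\vc Y'}\|\mu_Y).
\]
\citet[Theorem~I.3]{agrawal} proved that $\E\exp\big(\lambda nD_{KL}(\hat p_{\vc Y}\|\mu_Y)\big)\le(1-\lambda)^{-(C-1)}$ for $0\le\lambda<1$. By independence, with $k=2(C-1)$,
\begin{equation}\label{eq:gamma}
\log\E[e^{\lambda\Gamma}]\le-k\log(1-\lambda)\le k\lambda+\frac{k\lambda^2}{2(1-\lambda)}.
\end{equation}
The sub-gamma Chernoff bound \citep[Section~2.4]{blm} gives $\Prob(\Gamma>k+\sqrt{2kt}+t)\le e^{-t}$. Take $t=\log(1/\delta)$ and substitute in \eqref{eq:det}, which holds for all $w$ and $\vc Q$. \qed

\subsection{Proof of Proposition~\ref{prop:red}}\label{pr:red}

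For $\vc p\in[0,1]^N$, let $P_{\vc p}$ be the product of Bernoulli laws with these parameters, and let $K$ be the sum of the coordinates. The average of $P_{\vc p}$ over all permutations gives mass $\Prob(K=k)/\binom Nk$ to each vector of weight $k$. The relative entropy of $P_{\vc p}$ with respect to this average is therefore
\[
\Phi(\vc p)=H(K)+\E\log\binom NK-\sum_ih_b(p_i).
\]
When $a$ coordinates equal $p$ and the other $b$ equal $q$, this is $\Phi_{a,b}(p,q)$. The next lemma is proved in Appendix~\ref{pr:schur}.

\begin{lemma}\label{lem:schur}
Replacing any subset of the coordinates of $\vc p$ by their average does not increase $\Phi(\vc p)$.
\end{lemma}

Condition on $(S,W,\vc Y')$, and average the laws $\tilde P,\tilde Q$ of Appendix~\ref{pr:exp} over $\vc X'$. Call the results $P_0,Q_0$. Data processing and joint convexity give
\[
\E[D_{KL}(\vc P\|\vc Q)\mid S,W,\vc Y']\ge D_{KL}(P_0\|Q_0).
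\]
The test features are conditionally independent. Hence $P_0$ is a product of Bernoulli laws, with parameter $\ell(Z_i,W)$ at training position $i$ and parameter $q_c$ at every test position of class $c$. The law $Q_0$ is still invariant under label-preserving permutations.

Let $P_0^{\rm sym}$ be the average of $P_0$ over these permutations. The function $\log(P_0^{\rm sym}/Q_0)$ is invariant, so
\[
D_{KL}(P_0\|Q_0)=D_{KL}(P_0\|P_0^{\rm sym})+D_{KL}(P_0^{\rm sym}\|Q_0)\ge D_{KL}(P_0\|P_0^{\rm sym}).
\]
Both $P_0$ and $P_0^{\rm sym}$ factorize over the classes. The last divergence is thus the sum of the values of $\Phi$ on the class blocks. By Lemma~\ref{lem:schur}, applied to the training positions, block $c$ contributes at least $\Phi_{A_c,B_c}(p_c,q_c)$. This proves the inequality.

For a two-level algorithm, almost surely no test input occurs in $S$. Within a class, the representation and the error indicator determine each other through a fixed bijection. With the stated prior, $D_{KL}(\vc P\|\vc Q)$ is then exactly $\sum_c\Phi_{A_c,B_c}(p_c,q_c)$. \qed

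\subsection{Proof of Theorem~\ref{th:lower}}\label{pr:lower}

Write $J$ for the left-hand side of \eqref{eq:main}. We exhibit a pair of two-level algorithms that, with the prior of Proposition~\ref{prop:red}, both satisfy
\begin{equation}\label{eq:both}
n_CJ\ge\MDL(\vc Q)+C/22.
\end{equation}

\textbf{Using only the class counts.} Let $p_c=q_c=1$ if $A_c<n/C$, and $p_c=q_c=0$ otherwise. Since $\Phi_{a,b}(p,p)=0$, the MDL is zero. \citet{berend} proved that $\E|\Bin(n,u)-nu|\ge\sqrt{nu\bar u/2}$ for $n\ge2$ and $u\in[1/n,1-1/n]$. Hence
\[
\rho-r=\frac C{2n}\,\E\Big|A_1-\frac nC\Big|\ge\sqrt{\frac{C-1}{8n}}.
\]
By convexity and \eqref{eq:theta}, $J\ge(\rho-r)^2\ge C/(16n)$. For $C\le n$ we have $n_C\ge3n/4$. So $n_CJ\ge3C/64$, and \eqref{eq:both} holds.

\textbf{Memorizing.} Let $p_c=0$ and $q_c=1$. Then $J=2\log2$, and the MDL is $M_1=\sum_c\E\log\binom{N_c}{B_c}$. The classical estimate $\binom{2k}k\le4^k/\sqrt{3k+1}$ and the identity $\binom{2k-1}k=\frac12\binom{2k}k$ imply $\binom Nb\le2^N/\sqrt{1+3N/2}$ for all $N,b$. Therefore
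\[
M_1\le2n\log2-\frac C2\,\E\log(1+3N_1/2).
\]
For $N_1\sim\Bin(2n,1/C)$ we have $\E[1/(1+N_1)]\le C/(2n+1)$. By Jensen's inequality and $n\ge C$, this gives $\E\log(1+N_1)\ge\log(1+n/C)$. Also, $1+3N_1/2\ge\frac54(1+N_1)$ on the event $N_1\ge1$, whose probability is at least $1-e^{-2}$. Thus
\[
M_1\le2n_C\log2-\frac C2(1-e^{-2})\log\frac54\le2n_C\log2-\frac C{22},
\]
which is \eqref{eq:both}.

If $M\ge M_1$, use the memorizing algorithm. Otherwise, use it with probability $M/M_1$ and use the first algorithm with the remaining probability. Both $J$ and the MDL are affine under this mixing. The MDL is then $M$, and \eqref{eq:both} still holds. \qed

\subsection{Proof of Theorem~\ref{th:exact}}\label{pr:exact}

By Proposition~\ref{prop:red}, \eqref{eq:levels} and the independence of $B_c$, every algorithm and symmetric prior satisfy
\[
n\lambda r+n\lambda'\rho-\MDL(\vc Q)\le\sum_c\E\Big[\lambda A_cp_c+\lambda'n\mu_cq_c-\sum_b\beta_c(b)\Phi_{A_c,b}(p_c,q_c)\Big]\le\sum_c\Psi_c(\lambda,\lambda').
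\]
So $M_n^\star$ is at least the right-hand side of \eqref{eq:exact}.

Conversely, consider the two-level algorithms in which each pair $(p_c,q_c)$ is a deterministic function of $A_c$. They are indexed by a finite-dimensional cube, on which the triple $(r,\rho,\MDL(\vc Q))$ is continuous. The convex hull $\mathcal K$ of these triples is compact, and each of its points is realized by choosing among finitely many such algorithms at random.

Let $f(r,\rho)=\min\{M:(r,\rho,M)\in\mathcal K\}$, with $f=+\infty$ outside $[0,1]^2$. Constant levels show that $f$ is finite on $[0,1]^2$. It is convex and lower semicontinuous. The levels can be optimized separately for each class and each value of $A_c$, so the convex conjugate of $f$ at $(n\lambda,n\lambda')$ is $\sum_c\Psi_c(\lambda,\lambda')$. By the Fenchel-Moreau theorem, $f$ equals the right-hand side of \eqref{eq:exact}. \qed

\subsection{Proof of Theorem~\ref{th:second}}\label{pr:second}

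We use the notation of Appendix~\ref{pr:prelim} with $(x,y)=(r,\rho)$. If $r=0$, then all $p_c$ vanish almost surely, and we restrict the variable $p$ to $0$ throughout. All quantities below are then finite.

\textbf{Step 1: a decomposition.} For $s,t\ge0$, let
\[
\psi_l(s,t)=s\log\frac{s}{(s+t)\bar g_l}+t\log\frac{t}{(s+t)g_l}.
\]
This function is nonnegative, convex and homogeneous of degree one, and it vanishes exactly when $sg_l=t\bar g_l$. Let $N=a+b$ and $m=(ap+bq)/N$, let $K$ be as in the definition of $\Phi_{a,b}(p,q)$, and put
\[
R(a,b,p,q)=\psi_1(ap,bq)+\psi_0(a\bar p,b\bar q),\qquad \Delta(a,b,p,q)=D_{KL}\big(P_K\|\Bin(N,m)\big).
\]
Both are zero if $N=0$. The term $\Delta$ compares a permutation mixture with its i.i.d.\ counterpart, a comparison studied in general by \citet{han}. Since $\Delta=Nh_b(m)-H(K)-\E\log\binom NK$, expanding the logarithms gives
\[
\Phi_{a,b}(p,q)=\big[ap\,\phi_0(1)+a\bar p\,\phi_0(0)+bq\,\phi_1(1)+b\bar q\,\phi_1(0)\big]-G(a,b)+R-\Delta.
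\]
Define $F_{c,n}(a,p,q)=\E[(R-\Delta)(a,B_c,p,q)]$. By \eqref{eq:levels} and \eqref{eq:score}, every algorithm with expected risks $(r,\rho)$ satisfies
\begin{equation}\label{eq:dec}
\sum_c\E[\Phi_{A_c,B_c}(p_c,q_c)]=nh_D(\rho,r)-\sum_c\E[G(A_c,B_c)]+\sum_c\E[F_{c,n}(A_c,p_c,q_c)].
\end{equation}
By the central limit theorem and a Taylor expansion, $G(A_c,B_c)$ converges in law to $\frac12(1-\mu_c)\chi_1^2$. It is uniformly integrable by \eqref{eq:gamma}. Hence
\begin{equation}\label{eq:Glim}
\sum_c\E[G(A_c,B_c)]\to\frac{C-1}2.
\end{equation}

\textbf{Step 2: the term $\Delta$.} Let $s_N(k)=Nh_b(k/N)-\log\binom Nk$, which lies in $[0,\frac12\log(2N)]$ by \eqref{eq:binom}. Then
\begin{equation}\label{eq:Delta}
\Delta=\E[s_N(K)]+N\,\E[\kl(K/N\|m)]-H(K).
\end{equation}
By \eqref{eq:bias}, $0\le\Delta\le1+\frac12\log(2N)$. We claim that
\begin{equation}\label{eq:Dlim}
\Delta\to\Delta_\theta\coloneqq\frac12\Big(\log\frac1{1-\theta}-\theta\Big)\quad\text{if } N\to\infty,\ \ a/b\to1,\ \ (p,q)\to(r,\rho).
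\end{equation}

In this regime, the variance $\sigma^2$ of $K$ satisfies $\sigma^2/(Nm\bar m)\to1-\theta>0$. After centering by $Nm$ and scaling by $\sqrt{Nm\bar m}$, the two laws in $\Delta$ converge weakly to $\mathcal N(0,1-\theta)$ and $\mathcal N(0,1)$. Lower semicontinuity of relative entropy gives $\liminf\Delta\ge\Delta_\theta$.

For the reverse inequality we treat the three terms of \eqref{eq:Delta}. Stirling's formula and Chebyshev's inequality give $\E[s_N(K)]=\frac12\log(2\pi Nm\bar m)+o(1)$. The variable $N\kl(K/N\|m)$ converges in law to $\frac12(1-\theta)\chi_1^2$. It is dominated by $(K-Nm)^2/(Nm\bar m)$, which is bounded in $L^2$, so its mean tends to $(1-\theta)/2$.

For the entropy, let $f_k=\Prob(K=k)$. Fourier inversion and dominated convergence, using \eqref{eq:fourier} below, give the local limit theorem: $\sigma f_k$ is uniformly within $o(1)$ of the standard normal density at $(k-Nm)/\sigma$. Also $\sigma f_k<1$ by \eqref{eq:fourier}. So the terms of $H(K)-\log\sigma=\sum_kf_k\log\frac1{\sigma f_k}$ are nonnegative, and Fatou's lemma gives $H(K)\ge\frac12\log(2\pi e\sigma^2)-o(1)$. The three estimates yield $\limsup\Delta\le\Delta_\theta$, proving \eqref{eq:Dlim}.

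\textbf{Step 3: averaging over the test count.} Fix $c$. Consider deterministic sequences with $a_n/n\to\mu_c$ and $(p^{(n)},q^{(n)})\to(p,q)$, and write $R_n=R(a_n,n\mu_c,p^{(n)},q^{(n)})\ge0$.

Suppose first that $(p,q)\ne(r,\rho)$. The quantity $R(1,1,p,q)$ vanishes only if $p\rho=qr$ and $\bar p\bar\rho=\bar q\bar r$. Since $r\ne\rho$, this linear system has the unique solution $(r,\rho)$. So $R_n$ grows linearly in $n$. Jensen's inequality and $\Delta=O(\log n)$ then give $F_{c,n}(a_n,p^{(n)},q^{(n)})\to\infty$.

Suppose next that $(p,q)=(r,\rho)$. In the regime of \eqref{eq:Dlim},
\[
b\,\frac{\partial^2R}{\partial b^2}=\frac{apq}{ap+bq}+\frac{a\bar p\bar q}{a\bar p+b\bar q}\ \longrightarrow\ \frac{r\rho}{r+\rho}+\frac{\bar r\bar\rho}{\bar r+\bar\rho}=\frac{1-\theta}2.
\]
Expand $R$ around $b=n\mu_c$. The linear term has mean zero. On the event $|B_c-n\mu_c|\le n^{2/3}$, the last limit and \eqref{eq:Dlim} hold uniformly. The complementary event has probability at most $2e^{-2n^{1/3}}$ by Hoeffding's inequality, and all terms are $O(n)$ on it. As $B_c$ has variance $n\mu_c(1-\mu_c)$, we obtain
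\begin{equation}\label{eq:Flim}
F_{c,n}(a_n,p^{(n)},q^{(n)})=R_n+\tau_c+o(1),\qquad \tau_c\coloneqq\frac{(1-\mu_c)(1-\theta)}4-\Delta_\theta.
\end{equation}

\textbf{Step 4: lower bound.} By Step~3 and compactness, $\inf_{p,q}F_{c,n}(a,p,q)\ge\tau_c-o(1)$ uniformly over $|a-n\mu_c|\le n^{2/3}$. The other values of $A_c$ have total probability at most $2e^{-2n^{1/3}}$, and $|F_{c,n}|=O(n)$ everywhere. Proposition~\ref{prop:red}, \eqref{eq:dec} and \eqref{eq:Glim} therefore give
\begin{equation}\label{eq:low}
M_n^\star(r,\rho)\ge nh_D(\rho,r)-\frac{C-1}2+\sum_c\tau_c-o(1).
\end{equation}
Since $\sum_c\tau_c=(C-1)(1-\theta)/4-C\Delta_\theta$, this is the expression in the theorem.

\textbf{Step 5: upper bound.} Let $u_c=A_c/(n\mu_c)$ and $t_c=1+(1-u_c)\bar\rho/(\rho-r)$. If $|A_c-n\mu_c|\le n^{2/3}$ for all $c$, choose the levels
\[
p_c=t_cr/u_c,\qquad q_c=t_c\rho.
\]
Otherwise choose $(p_c,q_c)=(r,\rho)$ for all $c$. The levels converge uniformly to $(r,\rho)$ and lie in $[0,1]$ for large $n$. Since $\sum_c\mu_ct_c=1$, this two-level algorithm has risks exactly $(r,\rho)$.

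In the first case, $u_cp_c\rho=q_cr$ and $u_c\bar p_c\bar\rho=\bar q_c\bar r$, so $R(A_c,n\mu_c,p_c,q_c)=0$. The second case contributes $o(1)$, as in Step~4. By \eqref{eq:Flim}, $\E[F_{c,n}(A_c,p_c,q_c)]\to\tau_c$. The equality case of Proposition~\ref{prop:red}, with \eqref{eq:dec} and \eqref{eq:Glim}, shows that \eqref{eq:low} is attained up to $o(1)$. \qed

\subsection{Proof of Lemma~\ref{lem:mgf}}\label{pr:mgf}

Let $(l_1,\dots,l_N)$ be the fixed vector, and let $V$ be a sum of independent Bernoulli variables with parameters $g_{l_1},\dots,g_{l_N}$. The entries sent to the last $b$ positions form a uniformly random subset $I\subseteq[N]$ of size $b$. The expectation in the lemma is therefore
\begin{equation}\label{eq:ratio}
\frac{2^N}{\binom Nb}\sum_{|I|=b}\ \prod_{i\in I}g_{l_i}\prod_{i\notin I}\bar g_{l_i}=\frac{2^N}{\binom Nb}\,\Prob(V=b).
\end{equation}
If $ab=0$, this is at most $2^N=e^{G(a,b)}$, and we are done. Otherwise let $v=ab/N$. By \eqref{eq:binom}, the right-hand side of \eqref{eq:ratio} is at most $e^{G(a,b)}\sqrt{8v}\,\Prob(V=b)$.

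We claim that, if $\theta<1$,
\begin{equation}\label{eq:anti}
\Prob(V=b)\le\frac{\kappa}{\sqrt{8v(1-\theta)}},\qquad\kappa=\frac{13}4.
\end{equation}
Let $m$ and $\sigma^2$ be the mean and variance of $V$. Replacing $(V,b,z_0,z_1)$ by $(N-V,a,-z_0,-z_1)$ if necessary, we may assume $m\le N/2$. Since $z_0z_1=-\theta$, we have $z_l^2=(z_0+z_1)z_l+\theta$ for $l\in\{0,1\}$. Since $|z_0|,|z_1|\le1$, we also have $|z_0+z_1|\le1+z_0z_1=1-\theta$. Hence
\[
4\sigma^2=\sum_i(1-z_{l_i}^2)=N(1-\theta)+(z_0+z_1)(N-2m)\ge2(1-\theta)m.
\]
\begin{itemize}[leftmargin=*]
\item Suppose $m\ge3v/5$. Any sum $V$ of independent Bernoulli variables with variance $\sigma^2>0$ satisfies, for $|t|\le\pi$,
\begin{equation}\label{eq:fourier}
|\E e^{\mathrm itV}|\le e^{-2\sigma^2\sin^2(t/2)}\le e^{-2\sigma^2t^2/\pi^2},\qquad\text{and so}\qquad\max_k\Prob(V=k)\le\sqrt{\frac{\pi}{8\sigma^2}}
\end{equation}
by Fourier inversion. Here $\sigma^2\ge\frac3{10}(1-\theta)v$, and \eqref{eq:anti} follows from $10\pi/3<\kappa^2$.
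\item Suppose $m<3v/5$. Then $\sigma^2\le m<3v/5$, and $b-m>2v/5$ because $b\ge v$. Cantelli's inequality gives
\[
\Prob(V\ge b)\le\frac{\sigma^2}{\sigma^2+(b-m)^2}\le\frac{\sigma}{2(b-m)}\le\frac1{\sqrt v},
\]
and \eqref{eq:anti} follows from $8<\kappa^2$.
\end{itemize}

Suppose $\omega<1$. Then $\sqrt{1-\theta}\ge1-\omega>0$ by \eqref{eq:theta}. We use $\Prob(V=b)\le\Prob(V=b)^{1-\omega}$, then \eqref{eq:anti}, and then $8v\le2N\le4(1+N/2)$:
\begin{align*}
\log\big(\sqrt{8v}\,\Prob(V=b)\big)&\le\frac\omega2\log(8v)+(1-\omega)\log\frac{\kappa}{1-\omega}\\
&\le\frac\omega2\log\Big(1+\frac N2\Big)+\log2+(1-\omega)\log\frac{\kappa}{2(1-\omega)}.
\end{align*}
For $\omega=1$, the same bound follows from $\Prob(V=b)\le1$. The last term is at most $\kappa/(2e)$, and $\log2+\kappa/(2e)<1.3$. \qed

\subsection{Proof of Lemma~\ref{lem:schur}}\label{pr:schur}

Averaging the parameters increases $H(K)$ \citep{shepp}. We show that it increases $\sum_ih_b(p_i)$ at least as much, and that it decreases the remaining term of $\Phi$.

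By continuity and repeated pairwise averaging, it suffices to treat two coordinates $p_1>p_2$, with all parameters in $(0,1)$. Keep $p_1+p_2$ fixed and use $t=p_1p_2$ as the variable. It increases as the two coordinates approach each other, so we must show that $d\Phi/dt\le0$.

Let $(\alpha,\beta,\gamma)$ be the probabilities that the first two variables sum to $0,1,2$. Their derivatives in $t$ are $(1,-2,1)$. With $u=p_1\bar p_2$ and $v=p_2\bar p_1$, we have $\beta=u+v$, $\alpha\gamma=uv$ and $u-v=p_1-p_2$. Let $w_j$ be the probability that the other variables sum to $j$, so that $w_j=0$ outside $\{0,\dots,N-2\}$. The law of $K$ is $f_k=\alpha w_k+\beta w_{k-1}+\gamma w_{k-2}$.

Binomial coefficients are log-concave, so
\[
\frac d{dt}\,\E\log\binom NK=\sum_{j=0}^{N-2}w_j\log\frac{\binom Nj\binom N{j+2}}{\binom N{j+1}^2}\le0.
\]
The other two terms have derivatives
\[
\frac{d}{dt}H(K)=\sum_{j=0}^{N-2}w_j\log\frac{f_{j+1}^2}{f_jf_{j+2}},\qquad \frac d{dt}\big(h_b(p_1)+h_b(p_2)\big)=\frac{\log(u/v)}{u-v}.
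\]
Discarding nonnegative terms and using $\beta^2\ge\alpha\gamma$, we get
\[
f_jf_{j+2}\ge w_j\big(\alpha\beta w_{j+1}+\alpha\gamma w_j+\beta\gamma w_{j-1}\big)\ge\frac{\alpha\gamma}{\beta}\,w_jf_{j+1}.
\]
By Jensen's inequality, it follows that
\[
\frac d{dt}H(K)\le\log\frac\beta{\alpha\gamma}+\sum_{j=0}^{N-2}w_j\log\frac{f_{j+1}}{w_j}\le\log\frac{u+v}{uv}.
\]

It remains to compare this with $\log(u/v)/(u-v)$. Put $z=(u-v)/\beta\in(0,1)$ and
\[
\Lambda=\frac1z\log\frac{1+z}{1-z}=2+\sum_{k\ge1}\frac{2z^{2k}}{2k+1}.
\]
Since $\sum_{k\ge1}\frac1{k(2k+1)}=2-\log4$,
\[
\log\frac4{1-z^2}-\Lambda=\log4-2+\sum_{k\ge1}\frac{z^{2k}}{k(2k+1)}\le0.
\]
Finally, $\beta\le1$ and $\Lambda\ge1$ give
\[
\log\frac{u+v}{uv}=\log\frac1\beta+\log\frac4{1-z^2}\le\Big(\frac1\beta-1\Big)\Lambda+\Lambda=\frac{\Lambda}{\beta}=\frac{\log(u/v)}{u-v}.
\]
Hence $d\Phi/dt\le0$. \qed

\end{document}
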